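# When Mixing Is Optimal: A Computational Dichotomy for Doubly Robust Learning of Invariant Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

GDR-learners fit the distribution of a potential outcome with any generative model, including implicit models that can be sampled but not evaluated. Their error bound is an optimization term plus a product of two nuisance errors. We ask whether an efficient algorithm can deliver this product. We study finite-dimensional, correctly specified classes of implicit models that are trained by data augmentation. Error is measured in total variation, and "efficient" means polynomial circuit size. On these classes, the singly robust inverse-weighted (IPTW) and regression-adjusted (RA) learners are always efficient.

We prove a dichotomy. If the orbits of the augmentation can be told apart efficiently, then full double robustness is efficient too. Otherwise, no efficient learner improves on tossing a coin between IPTW and RA: every attainable monotone, homogeneous bound in their two biases dominates a convex combination of them.

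The second case occurs under the quadratic residuosity assumption. For small bias budgets $\alpha$ and $\beta$, the efficient minimax risk is then $\min(\alpha,\beta)$ up to $O(n^{-1/2})$, on instances where an unrestricted learner has risk $O(n^{-1/2})$. A first-order error persists even when one nuisance function is exact. For black-box meta-learners, these lower bounds need no hardness assumption. The barrier disappears for convex, correctly specified classes that can be learned efficiently with explicit densities.

## 1 Introduction

Generative models of potential outcomes describe the whole range of results that a treatment may produce. Fitting them to observational data requires an adjustment for confounding. An inverse propensity of treatment weighted (IPTW) learner reweights the observed outcomes, so it needs a good propensity score. A regression-adjusted (RA) learner imputes the missing outcomes, so it needs a good outcome model.

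Melnychuk & Feuerriegel (2025) combine the two in their *generative doubly-robust learners* (GDR-learners). Their Theorem 2 bounds the squared error by an optimization term (I) plus the squared product (II) of the nuisance errors. The target model class is arbitrary, and implicit generators such as GANs are allowed.

The natural next step is an end-to-end guarantee. If a generative model can be trained efficiently on ordinary data, can it be trained efficiently *and* doubly robustly? For the mean of a given statistic, the doubly robust correction is just a subtraction. A generator, however, has to turn that subtraction into samples.

We show that this step can be impossible, and we determine which guarantees remain. Our **contributions** are as follows.

**(1)** We prove a lower bound for arbitrary learners on a family of invariant model classes. It rests on a Bell inequality (Theorem 1).

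**(2)** On these classes, we characterize all efficiently attainable monotone, homogeneous error bounds. Either full double robustness is attainable, or nothing better than a mixture of IPTW and RA is (Theorem 2).

**(3)** We compute efficient minimax risks, with exact leading constants, under the quadratic residuosity assumption. We also give an unconditional version for black-box meta-learners and a positive result for explicit densities.

## 2 Related Work

Appendix A covers further work, including the origins of our proof technique.

**Doubly robust generative models.** The doubly robust correction goes back to Robins et al. (1994). Kennedy et al. (2023) apply it to projections of counterfactual densities. GDR-learners, DoubleGen (Luedtke & Fukumizu, 2025) and debiased flow matching (Dance et al., 2026) bring it to deep generative models. DoubleGen has a finite-sample bound for empirical risk minimizers, consisting of an oracle term and a product remainder. Such bounds do not address the cost of finding the minimizer.

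**Statistical limits.** Balakrishnan et al. (2023) and Jin & Syrgkanis (2025) show, for several functionals, that product remainders cannot be improved when the nuisance estimates are black boxes. Our lower bounds hold on instances where this remainder is zero.

**Negative weights.** Doubly robust estimates can leave the parameter space (Robins et al., 2007), and orthogonal losses can be non-convex. Van der Laan et al. (2024) and Vansteelandt & Morzywołek (2025) repair this for regression targets by a sieve adjustment. Our results cover any efficient repair, because we place no restriction on the form of the learner.

**Research gap.** None of these works determines how robust an efficiently trained implicit generator can be.

## 3 Invariant generative models of potential outcomes

**Notation.** We write $\mathrm{TV}(p,g)=\frac12\|p-g\|_1$, and $\mathbb P_n$ for a sample average. The integer $\lambda$ measures the size of an outcome, and $K\ge3$ is fixed. Constants in $O(\cdot)$ depend only on $K$.

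**Problem setup and causal estimand.** We observe $n$ i.i.d. copies of $(X,A,Y)$ with $A\in\{0,1\}$. Let $\pi(x)=\mathbb P(A=1\mid x)$, and let $\xi(\cdot\mid x)$ be the law of $Y$ given $X=x$ and $A=1$. The target is the law $p$ of $Y[1]$. This is the case $V=\emptyset$ of Melnychuk & Feuerriegel (2025). Equivalently, $p$ is the Kullback–Leibler (KL) projection of $\xi$ onto generators that may not use the covariates.

**Causal assumptions and identification.** We assume consistency, unconfoundedness and $\pi\in[\frac14,\frac34]$. Then $p=\mathbb E\,\xi(\cdot\mid X)$. The first stage supplies fixed estimates $\hat\pi\in[\frac14,\frac34]$ and $\hat\xi$.

**Model class.** Our generators apply a random symmetry to a stored example.

**Definition 1 (Symmetry family).** For each $\lambda$, a *symmetry family* has a set of parameters $N$. Each $N$ determines two disjoint sets $O_0,O_1$, called *orbits*, and lists one element of each. Parameters and orbit elements are bit strings of length $\mathrm{poly}(\lambda)$. We require:

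- **(S1)** One randomized circuit $\mathrm{Aug}$ of size $\mathrm{poly}(\lambda)$ maps any $(N,u)$ with $u\in O_b$ to a uniform element of $O_b$.
- **(S2)** For each $N$, some circuit $\mathrm{Dec}_N$ with one output bit equals $b$ on $O_b$. Its size is bounded by a polynomial in $\lambda$ that does not depend on $N$.

The *orbit problem* is to compute $b$ from $(N,u)$ with $u\in O_b$. It is *easy* if one polynomial-size circuit for each $\lambda$ solves it for all $N$.

Thus (S2) says that a small, perfect discriminator exists, although it may be hard to find. Section 5.3 gives an example.

An outcome consists of $K$ blocks with parameters $\mathbf N=(N_1,\dots,N_K)$. Each label $\mathbf b\in\{0,1\}^K$ defines a *cell*, the product of the corresponding orbits. The class $\mathcal G$ consists of all mixtures of the uniform laws on the $2^K$ cells. We identify a member of $\mathcal G$ with its law on labels, which preserves total variation.

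**Instances and learners.** An *instance* consists of $\mathbf N$, a law of $(X,A,Y)$, a circuit that computes $\hat\pi$, and a circuit that samples from $\hat\xi$. The covariates and circuits have size bounded by a fixed, sufficiently large polynomial. We require $\xi(\cdot\mid x),\hat\xi(\cdot\mid x)\in\mathcal G$ for all $x$, so that $p\in\mathcal G$.

A *learner* is a randomized circuit that reads $\mathbf N$, both nuisance circuits and the data. It outputs a sampler for some law $\hat g$, which need not belong to $\mathcal G$. Its *risk* is $\mathbb E\,\mathrm{TV}(\hat g,p)$. It is *efficient* if its size, and hence $n$, is polynomial in $\lambda$.

**Outlook.** We measure the nuisance errors by $\delta_\pi=\sup|\pi/\hat\pi-1|$ and $\delta_\xi=\sup|\xi/\hat\xi-1|$, with $0/0=1$. The doubly robust remainder is

$$
R=\mathbb E\Big[\Big|1-\frac{\pi(X)}{\hat\pi(X)}\Big|\,\mathrm{TV}\big(\xi(\cdot\mid X),\hat\xi(\cdot\mid X)\big)\Big].
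$$

It is at most $\delta_\pi\delta_\xi/2$, and it vanishes if one nuisance estimate is correct at each $x$. We ask what efficient learners can guarantee when $R=0$.

## 4 Naïve learning

To fit $\mathcal G$ to a sample with nonnegative weights, draw a sample point with probability proportional to its weight and apply $\mathrm{Aug}$ to every block. This reproduces the weighted cell frequencies without computing any label.

**IPTW- and RA-learners.** Let $w=A/\hat\pi(X)$ and $\tilde Y\sim\hat\xi(\cdot\mid X)$. The IPTW-learner fits $Y$ with weights $w$. The RA-learner fits $Y$ for treated units and $\tilde Y$ for the others. Their population versions are

$$
p_{\rm IPTW}=\frac{\mathbb E[(\pi/\hat\pi)\,\xi]}{\mathbb E[\pi/\hat\pi]},\qquad p_{\rm RA}=\mathbb E[\pi\xi+(1-\pi)\hat\xi].
$$

Their biases are $B_{\rm IPTW}=\mathrm{TV}(p_{\rm IPTW},p)$ and $B_{\rm RA}=\mathrm{TV}(p_{\rm RA},p)$. The *$s$-mixture* samples from the first generator with probability $s$, and from the second otherwise.

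**GDR-learner.** Let $\mathbf e(y)$ be the indicator vector of the cell of $y$, and put

$$
h=\mathbb P_n\{w\,\mathbf e(Y)+(1-w)\,\mathbf e(\tilde Y)\}.
$$

When $h\ge0$, it optimizes the GDR likelihood over $\mathcal G$. It also optimizes the adversarial GDR objective with discriminators that are constant on cells. In general, we use its normalized positive part.

**Proposition 1 (Benchmarks).** *On every instance, the following bounds hold.*

| Learner | Risk is at most | Efficient? |
|---|---|---|
| $s$-mixture, $s\in[0,1]$ | $sB_{\rm IPTW}+(1-s)B_{\rm RA}+O(n^{-1/2})$ | always |
| GDR | $R+O(n^{-1/2})$ | if the orbit problem is easy |

*Proof.* See Appendix C.

## 5 Limits of efficient double robustness

### 5.1 Theoretical properties

A standard indistinguishability argument gives no lower bound here. The naïve learners generate accurately even on instances that they cannot tell apart. Moreover, homomorphic encryption shows that one may be able to compute on labels without reading them. We therefore use several instances whose correct answers cannot all be marginals of one distribution.

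For a distribution $\Pi$ on parameters, let $\zeta_\Pi(S)$ be the best advantage of a size-$S$ circuit in distinguishing the two orbits of $N\sim\Pi$ (see Appendix B).

**Theorem 1 (Lower bound).** *Fix a symmetry family and $K\ge3$. Let $M$ be a $K\times K$ matrix with zero diagonal and entries in $[0,1/(8K^3)]$. For each $\mathbf N$, there are instances $I_1,\dots,I_K$ with the following properties.*

*(a) Instance $I_e$ has $R=0$, $B_{\rm IPTW}=\sum_jM_{ej}$ and $B_{\rm RA}=\sum_iM_{ie}$.*

*(b) Instance $I_e$ has $\delta_\pi\le8K^3\max_jM_{ej}$ and $\delta_\xi\le8K^3\max_iM_{ie}$.*

*(c) Let $N_1,\dots,N_K$ be i.i.d. from any $\Pi$. Every learner of size $S$ satisfies*

$$
\sum_{e=1}^K\mathbb E_{\mathbf N}\,\mathrm{Risk}(I_e)\ \ge\ \sum_{i,j}M_{ij}-2nK^2\,\zeta_\Pi(S'),
$$

*where $S'=\mathrm{poly}(S,\lambda)$ does not depend on $\Pi$ or $M$.*

*Proof.* See Appendix C.

By (a), the bias bounds of any $s$-mixture add up to exactly $\sum_{i,j}M_{ij}$. The leading term in (c) is therefore sharp. This allows us to classify error bounds.

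**Definition 2 (Attainable guarantee).** A *guarantee* is a function $F:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each argument and satisfies $F(\tau\alpha,\tau\beta)=\tau F(\alpha,\beta)$ for $\tau\ge0$. It is *attainable* if some efficient learner satisfies

$$
\mathrm{Risk}\le F(B_{\rm IPTW},B_{\rm RA})+\omega(\delta_\pi+\delta_\xi)+o(1)\qquad(\lambda\to\infty)
$$

uniformly over instances with $R=0$. Here $\omega\ge0$ may be any nondecreasing function with $\omega(\delta)=o(\delta)$ as $\delta\to0$.

The term $\omega$ allows arbitrary higher-order remainders. Error bounds of Neyman-orthogonal or doubly robust type correspond to $F=0$.

**Theorem 2 (Dichotomy).** *Fix a symmetry family and $K\ge4$.*

*(a) If the orbit problem is easy, then $F=0$ is attainable.*

*(b) Otherwise, a guarantee $F$ is attainable if and only if, for some $s\in[0,1]$,*

$$
F(\alpha,\beta)\ge s\alpha+(1-s)\beta\qquad\text{for all }\alpha,\beta\ge0. \tag{1}
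$$

*Proof.* See Appendix C.

**Interpretation.** In case (b), a bound $sB_{\rm IPTW}+tB_{\rm RA}$ with $s,t\ge0$ is attainable exactly when $s+t\ge1$. Any sensitivity removed from one nuisance function reappears in the other. No constant multiple of $\min(B_{\rm IPTW},B_{\rm RA})$ is attainable, so a learner cannot even select the better naïve generator. There is also no intermediate case. If $0.49\,(B_{\rm IPTW}+B_{\rm RA})$ is attainable, then the GDR-learner itself is efficient.

### 5.2 Explicit and implicit generative models

Melnychuk & Feuerriegel (2025) treat explicit and implicit models within one framework. Computationally, the two differ.

**Proposition 2 (Explicit densities).** *Let $\mathcal G$ be any class that is closed under mixtures and contains every $\xi(\cdot\mid x)$ and $\hat\xi(\cdot\mid x)$. Suppose that an efficient algorithm learns each member from $m$ draws with expected total variation error at most $r$. Suppose also that its output can be sampled and its density evaluated efficiently. Then risk $R+O(r+m^{-1/2})$ is achievable, using $O(m)$ observations and polynomial time in expectation.*

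*Proof.* See Appendix C.

The classes of Section 3 satisfy all of these conditions, with $r=O(m^{-1/2})$, except possibly density evaluation.

### 5.3 Instantiations

**(a) Quadratic residues.** Let $N$ be a product of two distinct $\lambda$-bit primes congruent to $3$ modulo $4$, and let

$$
O_b=\{(-1)^bz^2:z\in\mathbb Z_N^*\}.
$$

The listed elements are $\pm1$, and $\mathrm{Aug}$ multiplies by a random square. The Legendre symbol modulo a prime factor gives $\mathrm{Dec}_N$. The quadratic residuosity assumption says that $\zeta_\Pi(\mathrm{poly}(\lambda))$ is negligible for random such $N$ (Goldwasser & Micali, 1984).

We say that the *efficient minimax risk* of a set of instances is $\rho$ if two conditions hold. Some efficient learner has worst-case risk at most $\rho+O(n^{-1/2})$. Every efficient learner has worst-case risk at least $\rho$ minus a negligible term.

**Corollary 1 (Minimax risks).** *Assume quadratic residuosity, and use the family above with $K\ge3$. Let $n$ be polynomially bounded. The numbers $\alpha,\beta\in(0,1/(8K^3)]$ and $\delta\in(0,1]$ may depend on $\lambda$.*

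*(i) Over instances with $R=0$, $B_{\rm IPTW}\le\alpha$ and $B_{\rm RA}\le\beta$, the efficient minimax risk is $\min(\alpha,\beta)$.*

*(ii) Restrict further to instances in which one nuisance estimate is exact. If $\alpha/\beta=l/k$ for positive integers with $k+l=K$, the efficient minimax risk is*

$$
\frac{\alpha\beta}{\alpha+\beta}.
$$

*(iii) Over instances with one exact nuisance estimate and $\delta_\pi+\delta_\xi\le\delta$, every efficient learner has worst-case risk at least $\delta/(8K^4)$ minus a negligible term.*

*In all three cases, the computationally unrestricted GDR-learner has risk $O(n^{-1/2})$.*

*Proof.* See Appendix C.

**Are $o(n^{-1/4})$ nuisance rates enough?** They are not enough for efficient learners on this class. Taking $\delta=n^{-\kappa}$ in (iii) forces a risk of order at least $n^{-\kappa}$ for every $\kappa\in(0,\frac12)$. Taking $\delta$ constant rules out uniform consistency.

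This is compatible with the population bound of Melnychuk & Feuerriegel (2025). On the instances in (iii), their term (II) is zero and the population GDR objective equals the true objective. Its excess is $\mathrm{KL}(p\|\hat g)$ for the likelihood, and twice the Jensen–Shannon divergence for a GAN with an optimal discriminator. By Pinsker's inequality, both are at least $\mathrm{TV}(\hat g,p)^2$. For every efficient learner, the optimization term (I) is therefore of order at least $\delta^2$ in the worst case.

**(b) Black-box meta-learners.** A model-agnostic method may be able only to train the base model and sample from it. For such methods, no hardness assumption is needed.

**Proposition 3 (Black-box access).** *In each block, let the orbits be an independent, uniformly random partition of $\{0,1\}^\lambda$ into halves, with uniformly chosen listed elements. Let $\mathrm{Aug}$ be available only as an oracle. Consider a learner with unlimited running time and $n\le2^{\lambda/4}$. Suppose that it makes at most $2^{\lambda/4}$ oracle calls to train and produce one draw, including calls made through $\hat\xi$. Then Theorem 1 holds with the last term of (c) replaced by $O(2^{-\lambda/4})$. In particular, the lower bounds of Corollary 1 hold for this learner.*

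*Proof.* See Appendix C.

**Conclusion.** Under the quadratic residuosity assumption, the double robustness of GDR-learners cannot be turned into an efficient guarantee for every efficiently trainable implicit model. On our hard classes, mixtures of the two naïve learners are optimal to first order. These are worst-case results for targets that average over the confounders. They make no claim about particular benchmarks, or about a correctly specified model conditional on all of $X$.

## A Extended Related Work

**Generating versus estimating.** Kearns et al. (1994) introduced the distinction between learning a generator and learning a density evaluator. In differential privacy, synthetic data can be harder to produce than the statistics it has to match (Ullman & Vadhan, 2011). Casacuberta et al. (2026) compare discrimination with the generation of synthetic labels.

**Origins of the technique.** Inequality (2) below is the classical chained Bell inequality (Braunstein & Caves, 1990). Lemma 4 is the known principle that encryption under independent keys forces no-signalling behaviour (Dwork et al., 2004; Kalai et al., 2014). Lemma 6 combines the minimax argument used for hard-core sets (Impagliazzo, 1995) with Adleman's (1978) derandomization.

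Theorem 2 resembles McConway's (1981) theorem that pooling rules which commute with marginalization are mixtures. Our new ingredient is the causal construction in Lemmas 2 and 3. It makes the Bell violation exactly equal to the total bias of either naïve learner, while keeping $R=0$.

## B Background materials

Let $N\sim\Pi$, and let $U_b$ be uniform on the orbit $O_b$ of $N$. We define

$$
\zeta_\Pi(S)=\max_T\ \big\{\mathbb P(T(N,U_1)=1)-\mathbb P(T(N,U_0)=1)\big\}.
$$

The maximum is over deterministic circuits of size at most $S$ with one output bit. Negation is free, so $\zeta_\Pi(S)$ also bounds the absolute difference. It bounds the advantage of randomized circuits too, by fixing their coins.

A quantity is *negligible* if it decays faster than every inverse polynomial in $\lambda$. We treat $\mathrm{Aug}$ and weighted resampling as exact. Implementing them with error $2^{-\lambda}$ per call changes the risk of an efficient learner only negligibly.

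## C Theoretical results

### C.1 Upper bounds

**Lemma 1 (Signed estimates).** *Let $\tilde p=\mathbb E[(\pi/\hat\pi)\xi+(1-\pi/\hat\pi)\hat\xi]$. If $h$ is a signed density of total mass one and $g=h_+/\|h_+\|_1$, then*

$$
\mathrm{TV}(g,p)\le R+\tfrac12\|h-\tilde p\|_1.
$$

*Proof.* Since $\|h_+\|_1\ge1$, we have $g\le h_+$. Hence

$$
\mathrm{TV}(g,p)=\int(g-p)_+\le\int(h-p)_+=\tfrac12\|h-p\|_1.
$$

Moreover, $\tilde p-p=\mathbb E[(1-\pi/\hat\pi)(\hat\xi-\xi)]$, so $\frac12\|\tilde p-p\|_1\le R$. ∎

**Proof of Proposition 1.** An average of $n$ bounded i.i.d. vectors in dimension $2^K$ has expected $\ell_1$ error $O(n^{-1/2})$. This applies directly to the cell frequencies of the RA-learner.

For IPTW, put $\hat a=\mathbb P_n\{w\,\mathbf e(Y)\}$ and $a=\mathbb E\hat a$. Then $\|a\|_1\ge1/3$ and

$$
\mathrm{TV}\big(\hat a/\|\hat a\|_1,\ a/\|a\|_1\big)\le\|\hat a-a\|_1/\|a\|_1.
$$

If $\hat a=0$, the right side is one, so any output obeys this bound. Convexity of total variation now gives the claim for mixtures.

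For GDR, the vector $h$ has mean $\tilde p$, and Lemma 1 applies. If the orbit problem is easy, $h$ can be computed efficiently. Any cell can be sampled by augmenting the listed elements. ∎

**Proof of Proposition 2.** Let $z=\mathbb Ew\in[\frac13,3]$, and put

$$
p_1=p_{\rm IPTW},\qquad p_2=\mathbb E\,\hat\xi(\cdot\mid X),\qquad p_3=\mathbb E[w\,\hat\xi(\cdot\mid X)]/z.
$$

These laws lie in $\mathcal G$, and $\tilde p=p_2+z(p_1-p_3)$. The draw $\tilde Y$ has law $p_2$. If we accept a unit with probability $w/4$, its $Y$ and $\tilde Y$ have laws $p_1$ and $p_3$.

Fit $g_1,g_2,g_3$ to $m$ draws from each law, and let $\hat z\in[0,4]$ be an average of $m$ weights. Then $h=g_2+\hat z(g_1-g_3)$ has mass one, and

$$
\tfrac12\,\mathbb E\|h-\tilde p\|_1\le9r+O(m^{-1/2}).
$$

Apply Lemma 1. To sample from $h_+/\|h_+\|_1$, propose $y$ from $(g_2+\hat zg_1)/(1+\hat z)$ and accept it with probability $h_+(y)/(g_2+\hat zg_1)(y)$. The acceptance rate is at least $1/5$. ∎

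### C.2 The lower bound

Arrange the blocks in a cycle, where edge $e$ joins blocks $e$ and $e+1$ modulo $K$. For $\mathbf b\in\{0,1\}^K$, define

$$
t_e(\mathbf b)=b_e\oplus b_{e+1}\quad(e<K),\qquad t_K(\mathbf b)=b_K\oplus b_1\oplus1.
$$

The vector $t(\mathbf b)$ always has odd weight. Therefore

$$
\sum_{e=1}^Kt_e(\mathbf b)\ge1\qquad\text{for every }\mathbf b. \tag{2}
$$

Conversely, each vector of odd weight comes from exactly two labels, and they are complements of each other.

Let $\mu_e(m)$ be the law under which $t_e\sim\mathrm{Bernoulli}(m)$ and $\mathbf b$ is uniform given $t_e$. It is affine in $m$, and $\mathrm{TV}(\mu_e(m),\mu_e(m'))=|m-m'|$.

**The instances.** Put $c_{ij}=4K^2M_{ij}\le1/(2K)$. A unit of $I_e$ is generated as follows.

1. Independently draw a stratum $(i,j)$ uniformly from $\{1,\dots,K\}^2$, a treatment $A\sim\mathrm{Bernoulli}(\frac12)$, and a fair order coin.
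2. Given these, independently draw $\mathbf b\sim\mu_e(1/K)$ and $\mathbf b'\sim\mu_e(m_e)$, where
$$
m_e=\frac1K+c_{ij}\,\mathbb 1\{e=j\}-(1-A)\,c_{ij}\,\mathbb 1\{e=i\}. \tag{3}
$$
3. Draw $U$ and $U'$ uniformly from the cells of $\mathbf b$ and $\mathbf b'$. The covariate $X$ consists of the stratum and these two points, in the order given by the coin.
4. If $A=1$, set $Y=\mathrm{Aug}(U)$, applied blockwise. Otherwise, let $Y$ be a fixed string.

All instances use the same nuisance estimates. We set $\hat\pi=\frac12$, and $\hat\xi$ augments one of the two points of $X$, chosen uniformly. To meet the causal assumptions, take $Y[1]\sim\xi(\cdot\mid X)$ independently of $A$ given $X$. This produces the same observed law.

**Lemma 2 (Biases).** *Instance $I_e$ has $\pi\in[\frac13,\frac23]$ and satisfies Theorem 1(a) and (b). Its target is $p=\mu_e\big(1/K-\sum_jM_{ej}\big)$.*

*Proof.* Condition on the stratum $(i,j)$ and write $c=c_{ij}$. The density of $\mu_e(1/K\pm c)$ with respect to $\mu_e(1/K)$ has the form $1+\ell$, with $|\ell|\le Kc\le\frac12$. Let $\ell_1,\ell_2$ be the values of $\ell$ at the two points of $X$.

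*Case $c=0$ or $e\notin\{i,j\}$.* The two points are i.i.d. and independent of $A$, so both nuisance estimates are exact. The target and the RA law in this stratum are $\mu_e(1/K)$.

In the remaining cases $c>0$, so $i\ne j$.

*Case $e=j$.* The law of $X$ does not depend on $A$. Hence $\pi=\hat\pi$, and the target in this stratum is $\mu_e(1/K)$. Given $X$ and $A=1$, the first point is $U$ with probability $(1+\ell_2)/(2+\ell_1+\ell_2)$. It follows that

$$
|\xi/\hat\xi-1|\le\frac{|\ell_1-\ell_2|}{2+\ell_1+\ell_2}\le2Kc.
$$

The RA-learner uses $U'$ with probability $1/4$, so its law is $\mu_e(1/K+c/4)$.

*Case $e=i$.* Given $A=1$, the two points are i.i.d., so $\xi=\hat\xi$. With $\bar\ell=(\ell_1+\ell_2)/2$, Bayes' rule gives $\pi=1/(2+\bar\ell)$. Hence $|\pi/\hat\pi-1|\le2Kc/3\le\frac13$. The target and the RA law both equal $\mu_e(1/K-c/4)$.

In every case one nuisance estimate is exact, so $R=0$. Since $2Kc=8K^3M_{ij}$, claim (b) follows.

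Finally, $p_{\rm IPTW}$ is the law of $Y$ given $A=1$. Let $\alpha_e$ and $\beta_e$ be the $e$-th row and column sums of $M$. Averaging over the strata gives

$$
p=\mu_e(\tfrac1K-\alpha_e),\qquad p_{\rm IPTW}=\mu_e(\tfrac1K),\qquad p_{\rm RA}=\mu_e(\tfrac1K-\alpha_e+\beta_e).
$$

This proves (a). ∎

**Lemma 3 (Gluing).** *Step 2 can be replaced by one rule, not depending on $e$, with the following property. Given Step 1, for every $e$, the coordinates $e,e+1$ of $(\mathbf b,\mathbf b')$ have the same joint law as in $I_e$.*

*Proof.* Draw $t(\mathbf b)$ uniformly from the $K$ unit vectors. Independently draw a vector $t(\mathbf b')$ of odd weight whose coordinate means are given by (3), as follows.

If $A=0$, the numbers $m_e$ are nonnegative and sum to one. Choose the $e$-th unit vector with probability $m_e$.

If $A=1$, they sum to $1+c$, where $c=c_{ij}$. Choose the indicator vector of $\{1,2,3\}$ with probability $c/2$. Choose the $e$-th unit vector with probability $m_e-\frac c2\mathbb 1\{e\le3\}$. These probabilities are nonnegative, sum to one and give the required means.

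For each of the two vectors, independently pick one of its two preimages uniformly. The preimages are complements. Hence coordinates $e,e+1$ are uniform given $t_e$, as they are under $\mu_e$. ∎

We call the resulting data distribution the *glued law*. We need no accuracy guarantee for the learner under this law.

Let $\sigma$ collect the results of Step 1 for all $n$ units. Let $\mathbf B\in\{0,1\}^{2n\times K}$ collect all labels from Step 2. Let $\hat{\mathbf b}$ be the result of decoding one draw from the learned sampler, using $\mathrm{Dec}_{N_k}$ on block $k$. This is defined even if the draw lies outside every cell. Put

$$
\Psi_e(\sigma,\mathbf B)=\mathbb P\big(t_e(\hat{\mathbf b})=1\mid\sigma,\mathbf B\big).
$$

The probability is over $\mathbf N$, Steps 3 and 4, the learner and the draw. The function $\Psi_e$ is the same under all instances and under the glued law.

**Lemma 4 (No signalling).** *If $\mathbf B$ and $\mathbf B'$ agree in columns $e$ and $e+1$, then*

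$$
|\Psi_e(\sigma,\mathbf B)-\Psi_e(\sigma,\mathbf B')|\le2nK\,\zeta_\Pi(S').
$$

*Proof.* It suffices to show that flipping one entry in a column $k\notin\{e,e+1\}$ changes $\Psi_e$ by at most $\zeta_\Pi(S')$.

Condition on all parameters except $N_k$. Build a circuit that hard-wires these parameters, the decoders of blocks $e$ and $e+1$, the value of $\sigma$, and all other labels. On input $(N_k,u)$, it places $u$ at the position of the flipped entry. It generates every other block of the covariates by augmenting a listed element, and then performs Step 4. Next it runs the learner and draws once from the resulting sampler. It outputs $t_e(\hat{\mathbf b})$, which requires only the two hard-wired decoders.

This circuit has size $S'=\mathrm{poly}(S,\lambda)$. When $u$ is uniform on $O_b$, it simulates the experiment in which the entry equals $b$. The parameter $N_k$ is independent of everything hard-wired, so the two acceptance probabilities differ by at most $\zeta_\Pi(S')$. Now average over the other parameters. ∎

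**Proof of Theorem 1.** Lemma 2 gives (a) and (b).

Let $q_e$ be the probability that $t_e(\hat{\mathbf b})=1$ under $I_e$, and let $\bar q_e$ be the same probability under the glued law. By Lemma 3, the two experiments can be coupled to share $\sigma$ and columns $e,e+1$. Lemma 4 then gives

$$
q_e\ge\bar q_e-2nK\zeta_\Pi(S').
$$

All the $\bar q_e$ refer to one random label, so (2) implies $\sum_e\bar q_e\ge1$.

By Lemma 2, the target of $I_e$ gives the event $\{t_e=1\}$ probability $1/K-\sum_jM_{ej}$. Therefore

$$
\mathbb E_{\mathbf N}\,\mathrm{Risk}(I_e)\ge q_e-\frac1K+\sum_jM_{ej}.
$$

Summing over $e$ proves (c). ∎

### C.3 The dichotomy

**Lemma 5 (Two-point criterion).** *Suppose that a guarantee $F$ satisfies*

$$
F(\alpha_1,\beta_1)+F(\alpha_2,\beta_2)\ge D\quad\text{whenever}\quad\alpha_1+\alpha_2=\beta_1+\beta_2=D. \tag{4}
$$

*Then (1) holds for some $s\in[0,1]$.*

*Proof.* Taking both points equal to $(y,y)$ gives $F(y,y)\ge y$. Define

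$$
s^+=\inf_{y\ge0}\{F(y+1,y)-y\},\qquad s^-=\sup_{x\ge0}\{x+1-F(x,x+1)\}.
$$

Applying (4) to $(y+1,y)$ and $(x,x+1)$ gives $s^-\le s^+$. Monotonicity and $F(y,y)\ge y$ give $s^+\ge0$ and $s^-\le1$. We can therefore choose $s\in[s^-,s^+]\cap[0,1]$.

For this $s$, (1) holds on the diagonal and at all points $(y+1,y)$ and $(x,x+1)$. Every other point is a positive multiple of one of these. ∎

**Lemma 6 (Worst-case decoding).** *If $\zeta_\Pi(S')\ge\gamma>0$ for every $\Pi$, then a circuit of size $\mathrm{poly}(S',\lambda,1/\gamma)$ solves the orbit problem at size $\lambda$.*

*Proof.* There are finitely many parameters and circuits. By the minimax theorem, there is a random circuit $T$ such that $a_b(N)=\mathbb P(T(N,U_b)=1)$ satisfies $a_1(N)-a_0(N)\ge\gamma$ for every $N$.

Given $(N,u)$ with $u\in O_b$, draw $L$ independent copies of $T$. Run them on fresh augmentations of the two listed elements and of $u$. This gives estimates of $a_0(N)$, $a_1(N)$ and $a_b(N)$. Output the label whose estimate is closer to the third estimate.

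The output is correct if all three errors are at most $\gamma/5$. By Hoeffding's inequality, this fails with probability at most $6e^{-2L\gamma^2/25}$. For $L=\mathrm{poly}(\lambda)/\gamma^2$, a union bound shows that some choice of circuits and coins works for all $(N,u)$. Hard-wire that choice. ∎

**Proof of Theorem 2.** Proposition 1 with $n=\lambda$ gives (a), and also the sufficiency of (1).

Suppose that an attainable $F$ violates (1) for every $s$. We show that the orbit problem is easy. By Lemma 5, there are two points with common sum $D$ for which

$$
\Delta=D-F(\alpha_1,\beta_1)-F(\alpha_2,\beta_2)>0.
$$

For $u,v\in\{1,2\}$, set

$$
M_{u,v+2}=M_{u+2,v}=\tau\alpha_u\beta_v/D,
$$

and let all other entries be zero. Choose the constant $\tau>0$ so small that $\tau D\le1/(8K^3)$ and $K\omega(16K^3\tau D)\le\tau\Delta/2$.

The matrix has zero diagonal. Its entries are at most $\tau D$ and sum to $2\tau D$. By Theorem 1, the instances $I_u$ and $I_{u+2}$ have biases $(\tau\alpha_u,\tau\beta_u)$, and any others have zero biases. All of them have $R=0$ and $\delta_\pi+\delta_\xi\le16K^3\tau D$.

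Attainability gives, for all large $\lambda$ and every $\mathbf N$,

$$
\sum_e\mathrm{Risk}(I_e)\le2\tau(D-\Delta)+\tfrac12\tau\Delta+o(1)\le2\tau D-\tau\Delta.
$$

Theorem 1(c) now implies $\zeta_\Pi(S')\ge\tau\Delta/(2nK^2)$ for every $\Pi$. Both $n$ and $S'$ are polynomial in $\lambda$. By Lemma 6, the orbit problem is easy. ∎

### C.4 The instantiations

**Proof of Corollary 1.** The last term in Theorem 1(c) is negligible. Up to a negligible term, some instance therefore has risk at least $K^{-1}\sum_{i,j}M_{ij}$.

For (i), let $M$ be $\min(\alpha,\beta)$ times the permutation matrix of a $K$-cycle. The naïve learner with the smaller budget gives the upper bound.

For (ii), set $M_{ij}=\alpha/l=\beta/k$ for $i\le k<j$, and let all other entries be zero. The first $k$ instances have exact $\hat\xi$ and $B_{\rm IPTW}=\alpha$. The others have exact $\hat\pi$ and $B_{\rm RA}=\beta$. The lower bound is $k\alpha/K=\alpha\beta/(\alpha+\beta)$. Every instance allowed in (ii) has one zero bias, so the mixture with $s=\beta/(\alpha+\beta)$ attains this value.

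For (iii), let $M_{12}=\delta/(8K^3)$ be the only nonzero entry.

In all three cases $R=0$, so Proposition 1 gives the final claim. ∎

**Proof of Proposition 3.** Consider a distinguisher that sees the two listed elements and a challenge $U_b$, and makes $q$ oracle calls. It encounters at most $2q+3$ points.

Condition on the points encountered so far and on their labels. The challenge, and each later oracle answer, repeats one of these points with probability at most $(2q+3)2^{1-\lambda}$. Otherwise, by symmetry of the random partition, it is uniform among the unseen points. The transcript is thus within total variation $(q+1)(2q+3)2^{1-\lambda}$ of one that does not depend on $b$. The advantage is $O((q+1)^22^{-\lambda})$.

In the proof of Lemma 4, hard-wire the entire partitions of all blocks other than $k$. The resulting distinguisher makes at most $2^{\lambda/4}+3n$ calls to the oracle of block $k$. We may therefore replace $\zeta_\Pi(S')$ by $O(2^{-\lambda/2})$. The proofs of Theorem 1 and of the lower bounds in Corollary 1 are otherwise unchanged. Their error term becomes $2nK^2\cdot O(2^{-\lambda/2})=O(2^{-\lambda/4})$. ∎
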